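# How Many Fees Does Your Blockchain Need at Once?

Claude

*Autonomous unpublished manuscript*

## Abstract

A blockchain that charges separately for each resource can use all of its capacity, but its users may face as many prices as there are resources. Lavee, Nisan, Pai and Resnick showed that a single gas measure loses a factor $\alpha$ of capacity, where $1/\alpha$ is the value of a zero-sum game. We show that, up to logarithmic factors, the same number determines how many prices are needed *at one time*.

Take any blockchain with $m$ operations and $n$ additive resources, all of them metered. Lower each capacity once, at random, by at most an $\varepsilon$ fraction. Then, with high probability, no valid block exhausts more than $O(\alpha\varepsilon^{-2}\log m\log^2 n)$ resources. Hence, for every demand of divisible transactions, market-clearing prices have at most this many nonzero entries and obtain a $1-\varepsilon$ fraction of the optimal welfare.

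More generally, on every such blockchain, the best capacity loss with $k$ simultaneously binding limits is $\max\{1,\alpha/k\}$, up to a factor $O(\log m\log^2 n)$. The same holds for the worst-case welfare loss with $k$ simultaneous posted prices. In contrast, a fixed set of prices may need $\Omega(n)$ members to improve noticeably on a single one, even when $\alpha=2$. Finally, when $\log m=\Omega(\log n)$ and $\alpha,1/\varepsilon,\log m$ are at most a small power of $n$, our bound on binding limits is worst-case optimal among per-resource limits, and within one logarithm of optimal among all gas measures.

## 1 Introduction and Motivation

A blockchain protocol does two things with a scarce resource. It *meters* the resource, so that no block asks too much of the replicas, and it *prices* it, so that the capacity goes to the users who value it most. A meter is a counter inside the client software. A nonzero price is something that wallets must track, bidders must reason about, and the protocol must discover. A designer may therefore accept many meters and still want few prices.

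Lavee, Nisan, Pai and Resnick [LNPR25] determined the cost of the simplest design, with one meter and one price. The best single gas measure loses a factor $\alpha$ of capacity, and $\alpha$ can be computed from the instruction set. They then asked what $k$ dimensions can achieve. They proved that the best partition of the resources into $k$ groups is NP-hard to find, and left the general trade-off open. Other work shows how to update many prices [DECA23, ADM24], and that additional prices raise equilibrium welfare but slow convergence and complicate block building [KKPZ25]. There are also worst-case limits on the efficiency of multidimensional fees [BD24], and simulations that compare additional meters with additional prices on Ethereum [WSLV26].

This paper counts the dimensions that matter at the same time. As an example, take a chain in the style of Solana, with a limit on the work done on each account and a block-wide gas limit worth four account limits. Suppose that each operation touches a single account. There may be millions of resources, but at most four accounts are congested in any block. Five nonzero prices always clear the market, although which five depends on the demand.

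This argument breaks down when operations use many resources, as they do when every replica's hardware is a resource of its own. A single block may then exhaust all $n$ resources, even when $\alpha=2$. We show that the conclusion can nevertheless be restored on *every* blockchain with additive resources, by slightly lowering the capacities at random. This is done once, and it requires no information about demand. Together with a simple lower bound, it gives the trade-off between simultaneous prices and loss for each blockchain separately, up to logarithmic factors. Table 1 summarizes the bounds for nearly full capacity.

| Simultaneously binding limits for loss $1+\varepsilon$ | Bound | Where |
|---|---|---|
| Sufficient on every blockchain | $O(\alpha\varepsilon^{-2}\log m\log^2 n)$ | Theorem 1 |
| Necessary on every blockchain | $\alpha/(1+\varepsilon)$ | Theorem 2 |
| Necessary on some, for any gas measure | $\Omega(\alpha\varepsilon^{-2}\log m\log n)$ | Theorem 5(a) |
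| Necessary on some, for per-resource limits | $\Omega(\alpha\varepsilon^{-2}\log m\log^2 n)$ | Theorem 5(b) |

*Table 1: Bounds for $m$ operations and $n$ resources. The last two rows hold in the parameter range of Theorem 5.*

The closest mathematical results say that games and packing programs have sparse *approximately* optimal solutions [Alt94, LY94], with lower bounds in [KY15]. These do not give usable prices. A fee that is slightly too low may attract far more demand than fits, and one that is slightly too high may attract none. Constraint sampling [Cla95, OV25] solves a given program exactly, but it keeps a number of constraints that grows with the number of variables. To our knowledge, the previous general bound on the number of nonzero clearing prices was the $\min\{m,n\}$ given by basic solutions. Our bound applies to exact prices, and to all demands at once.

The main proof borrows two ideas. Exponential random shifts are used for graph decomposition in [MPX13]. Replacing a mixture by a small random sample is Maurey's method [Pis81], and we average over the sample as in the margin bounds of [SFBL98].

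## 2 Model

We use the model of [LNPR25]. There are $m\ge2$ operations and $n\ge2$ resources. Operation $i$ uses $w_{ij}\ge0$ of resource $j$, in units that make every capacity equal to $1$, and each operation uses some resource. We identify the blockchain with the matrix $W=(w_{ij})$.

A *block* is a vector $x\in\mathbb R^m_{\ge0}$ of operation counts. Its *load* on resource $j$ is $z_j(x)=\sum_i x_iw_{ij}$, and it is *feasible* if all its loads are at most $1$. The minimal single gas measure is $g_i=\max_j w_{ij}$. We write $g(x)=\sum_i g_ix_i$ and

$$\alpha=\max\{g(x): x\text{ is feasible}\}.$$

This is the single-dimensional approximability of [LNPR25], who show that $1/\alpha$ is the value of the game with payoffs $w_{ij}/g_i$.

**Definition 1.** A *gas measure* is a finite list of vectors $a_1,\dots,a_M\in\mathbb R^m_{\ge0}$, called its *dimensions*. A block $x$ is *valid* if $a_s\cdot x\le1$ for all $s$, and we require every valid block to be feasible. The *loss* of the measure is the smallest $\rho$ such that $x/\rho$ is valid for every feasible $x$.

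**Definition 2.** Dimension $s$ *binds* at a valid block $x$ if $a_s\cdot x=1$. The *local dimension* of a gas measure is the largest number of dimensions that bind at one valid block. We denote by $\lambda_k$ the infimum of the loss over gas measures of local dimension at most $k$.

A $k$-dimensional measure has local dimension at most $k$. We will mostly use measures that have many dimensions but a very simple form.

**Definition 3.** A *direct measure* consists of a limit $z_j(x)\le b_j$ for each resource, where $0<b_j\le1$, and possibly a block gas limit $g(x)\le G$.

The loss of a direct measure is at most $\max\{1/\min_jb_j,\ \alpha/G\}$, where $G=\infty$ if there is no gas limit.

To discuss prices we also need users. A *demand* is a finite list of transactions, where transaction $t$ has operation counts $x^t\in\mathbb R^m_{\ge0}$ and value $v_t\ge0$. An *allocation* includes a fraction $\theta_t\in[0,1]$ of each transaction. Its block is $\sum_t\theta_tx^t$ and its *welfare* is $\sum_t\theta_tv_t$. Let $\mathrm{OPT}$ be the highest welfare of an allocation whose block is feasible.

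Prices $p_s\ge0$ define the fee schedule $c=\sum_sp_sa_s$. They *support* an allocation if $\theta_t=1$ whenever $v_t>c\cdot x^t$, and $\theta_t=0$ whenever $v_t<c\cdot x^t$. The prices and the allocation *clear the market* if, in addition, the block is valid and only binding dimensions have positive prices.

## 3 Results

Throughout, let

$$\Lambda=\ln(m+1)\cdot\ln^2(2n^2),\qquad C=10^4 .$$

Our main theorem says that, after the capacities are randomly lowered, a block can exhaust many resources only by using a lot of gas.

**Theorem 1.** *Fix any blockchain and $0<\varepsilon\le1/2$, and let $\sigma=\varepsilon/\ln(2n^2)$. Set $b_j=1-\sigma E_j$, where $E_1,\dots,E_n$ are independent exponential variables of mean $1$. With probability at least $1-1/n$, every $b_j$ is at least $1-\varepsilon$, and every block $x$ with $z_j(x)\le b_j$ for all $j$ satisfies*

$$\sum_{j=1}^n e^{-2(b_j-z_j(x))/\sigma}\ \le\ \frac{C\Lambda}{\varepsilon^2}\,\max\{1,g(x)\}.\tag{1}$$

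*In that event, these limits form a direct measure with loss at most $1/(1-\varepsilon)$ and local dimension at most $C\Lambda\alpha/\varepsilon^2$.*

Each binding resource contributes $1$ to the sum in (1), and each resource within $O(\sigma)$ of its limit contributes a constant. So the theorem also bounds the number of nearly congested resources.

All proofs are in the appendix, but the idea of this one is short. For a fixed block, a resource that is close to its random limit could almost as easily have been over it. A fixed block is therefore exponentially unlikely to be close to many limits while violating none. There are infinitely many blocks, but each is an average of coarse blocks with few operations, and a union bound over those is affordable. The coarse blocks may violate some limits. We handle this with a score that rewards closeness, penalizes violation, and survives the averaging.

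Since (1) scales with the gas of the block, adding a gas limit trades capacity for local dimension. On every blockchain, this simple design is optimal up to the factor $O(\Lambda)$.

**Theorem 2.** *For every blockchain and every integer $k\ge1$,*

$$\max\Big\{1,\frac{\alpha}{k}\Big\}\ \le\ \lambda_k\ \le\ 1+2\sqrt{\frac{C\Lambda\alpha}{k}}+\frac{5C\Lambda\alpha}{k}.$$

*The upper bound is achieved either by the single gas measure or, with probability at least $1-1/n$, by the limits of Theorem 1, possibly together with a gas limit.*

The same trade-off governs welfare. For the lower bound we give the designer more freedom than a gas measure does.

**Definition 4.** A *fee market with $k$ live prices* is any finite menu of vectors $a_1,\dots,a_M\in\mathbb R^m_{\ge0}$, of which at most $k$ may have positive prices at one time. Its *welfare loss* is the infimum of the $\rho\ge1$ such that, for every demand, some permitted prices support an allocation with a feasible block and welfare at least $\mathrm{OPT}/\rho$.

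Such a market may use the true capacities, choose its prices with full knowledge of the demand, and ration indifferent users as it likes.

**Theorem 3.** *Fix any blockchain.*

*(a) Take a gas measure with loss $\rho$ and local dimension at most $k$. For every demand, the market can be cleared. Every clearing outcome has at most $k$ nonzero prices and welfare at least $\mathrm{OPT}/\rho$, and some clearing allocation splits at most $k$ transactions.*

*(b) Every fee market with $k$ live prices has welfare loss at least $\alpha/k$.*

*Consequently, the best welfare loss with $k$ live prices obeys both bounds of Theorem 2.*

The number $\alpha$ was introduced to tell a designer whether one price is enough. These theorems show that it also tells her how many are enough. To keep a $1/\rho$ fraction of capacity or of welfare, she needs at least $\alpha/\rho$ live prices. For $2\le\rho\le\alpha$, a number $O(\Lambda\alpha/\rho)$ suffices. The last claim of part (a) helps with block assembly: discarding at most $k$ split transactions makes the optimal fractional block integral, as discarding one does in the ordinary knapsack problem.

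## 4 Optimal Local Measures

Could a designer do better? She might hope to choose the few priced dimensions once and for all, or to remove the logarithmic factors. We take these two possibilities in order.

### 4.1 A Fixed Set of Dimensions

The first hope fails, even if every resource is metered.

**Theorem 4.** *For every prime $q$ there are blockchains with $\alpha=q$, $m\le n$ and arbitrarily large $n$, on which every fee market whose whole menu has $k$ vectors has welfare loss at least*

$$\frac{\alpha}{1+\sqrt{\alpha^3k/n}}.$$

*The same lower bound holds for the loss of every $k$-dimensional gas measure.*

For example, when $\alpha=2$, reducing the loss from $2$ to $3/2$ takes at least $n/72$ fixed dimensions. This covers both the partitions and the factorizations of [LNPR25], regardless of the effort spent finding them. On the same blockchains, $O(\log^3n)$ live prices reduce the loss to $1.01$.

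### 4.2 The Logarithmic Factors

For direct measures, every factor in the bound of Theorem 1 is necessary, however the limits are chosen. Arbitrary synthetic dimensions can save at most one factor of $\log n$ in the worst case.

**Theorem 5.** *Let $T\ge2$ and $L\ge R\ge1$ be integers and let $0<\varepsilon\le1/24$, with $T,L,1/\varepsilon\le2^R$. For each of the following statements, there is a blockchain with $\alpha=\Theta(T)$, $\log m=\Theta(L)$ and $\log n=\Theta(R)$ on which it holds. All implied constants are absolute.*

*(a) Every gas measure with loss at most $1+\varepsilon$ has local dimension $\Omega(\alpha\varepsilon^{-2}\log m\log n)$.*

*(b) Every direct measure with loss at most $1+\varepsilon$ has local dimension $\Omega(\alpha\varepsilon^{-2}\log m\log^2n)$.*

Part (a) rests on the Borsuk–Ulam theorem. In part (b), the instruction set lets a block add exponential noise of its own to the loads, which overwhelms whatever pattern the designer put into the limits. We do not know whether synthetic dimensions can actually save the remaining logarithm.

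## 5 Practical Bounds

### 5.1 Prices Away from Equilibrium

Deployed base fees adjust from block to block and need not clear the market. A standard rule keeps an excess counter for each resource and charges a fee that grows with the counter. A proportional fee gives a projected gradient update of the kind studied in [DECA23, ADM24].

Take limits $b_j$ that satisfy the conclusion of Theorem 1, and put the target of resource $j$ at $b_j-\sigma$. The counters start at zero and, after block $x^{(t)}$, become

$$e_j^{(t)}=\max\big\{0,\ e_j^{(t-1)}+z_j(x^{(t)})-(b_j-\sigma)\big\}.$$

**Corollary 6.** *With these limits and targets, after any sequence of $t\ge1$ valid blocks, at most $e^4C\Lambda\alpha\varepsilon^{-2}(1+\log_2t)$ counters are positive.*

The blocks may be chosen by an adversary who knows the limits. So if a zero counter means no fee, the list of fees that the protocol must store and publish stays short, whether or not prices converge. The targets here lie just below the limits, unlike the half-full target of EIP-1559.

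### 5.2 Modeling Assumptions

Like [LNPR25], we assume that resource usage is fixed and additive, and that transactions are divisible. Three further points affect how the results should be read.

1. **The bounds are asymptotic.** The constant $C$ is large, and the upper bounds are informative only when both $m$ and $n$ are very large compared with $\alpha$. They say nothing new about a chain with two or three resources.
2. **The limits are drawn after the instruction set is fixed.** They can then be published, and demand may depend on them. All $n$ resources remain metered.
3. **The welfare results concern posted prices.** Every user who strictly prefers to pay the fee is served. Theorem 3(b) does not apply to mechanisms that ration such users, for instance through tips. We make no claim about how quickly clearing prices are found.

## A Appendix

### A.1 Proofs for Section 3

Changing the unit in which an operation is counted affects none of our statements. In this subsection we therefore assume that $g_i=1$ for all $i$. Then $w_{ij}\le1$, $g(x)=\sum_ix_i$, and every feasible block has $x_i\le1$ for all $i$. We write $\mathbf e_i$ for the $i$-th unit vector and put $\mathbf e_0=0$.

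**Proof of Theorem 1.** First, $\Pr[\sigma E_j>\varepsilon]=1/(2n^2)$. So all $b_j$ are at least $1-\varepsilon$, except with probability at most $1/(2n)$.

Let $\kappa=1/150$. For any block $y$, valid or not, define

$$u_j(y)=e^{(z_j(y)-b_j)/\sigma},\qquad \psi(u)=\kappa u^2\Big(1-\frac u4\Big),\qquad \Psi(y)=\sum_j\psi(u_j(y)).$$

We call $\Psi(y)$ the score of $y$. The left side of (1) is $\sum_ju_j(x)^2$.

*Step 1: a fixed block rarely has a high score.* Fix $y$ and $j$. Then $u_j(y)=ce^{E_j}$ for the constant $c=e^{(z_j(y)-1)/\sigma}$, so $u_j(y)$ has density $c/u^2$ on $[c,\infty)$. Hence

$$\mathbb E\,e^{\psi(u_j(y))}-1=c\int_c^\infty\frac{e^{\psi(u)}-1}{u^2}\,du .$$

The integrand is nonnegative on $(0,4]$ and nonpositive on $[4,\infty)$. If $c\ge4$, the integral is nonpositive. If $c<4$, it is at most the integral over $(0,10)$. Since $\psi\le1$, and $e^t-1\le t+t^2$ for all $t\le1$, the latter integral is at most

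$$\kappa\int_0^{10}\Big(1-\frac u4\Big)du+\kappa^2\int_0^{10}u^2\Big(1-\frac u4\Big)^2du=-\frac52\kappa+\frac{1000}3\kappa^2<0 .$$

By independence, $\mathbb E\,e^{\Psi(y)}\le1$. Therefore $\Pr[\Psi(y)>t]\le e^{-t}$ for every $t$.

*Step 2: all coarse blocks have low scores.* Let $\gamma=\sigma^2/14$. For $d\ge1$, let

$$\mathcal Y_d=\{\gamma(\mathbf e_{i_1}+\dots+\mathbf e_{i_d}): i_1,\dots,i_d\in\{0,\dots,m\}\},$$

so that $|\mathcal Y_d|\le(m+1)^d$. By Step 1 and a union bound, the statement

$$\Psi(y)\le2d\ln(m+1)+\ln n\qquad\text{for all }d\ge1\text{ and }y\in\mathcal Y_d\tag{2}$$

fails with probability at most $\frac1n\sum_{d\ge1}(m+1)^{-d}=\frac1{mn}\le\frac1{2n}$. From now on, fix limits that are at least $1-\varepsilon$ and satisfy (2).

*Step 3: from coarse blocks to all blocks.* Let $x$ satisfy $z_j(x)\le b_j$ for all $j$. Put $G=\max\{1,g(x)\}$ and $d=\lceil G/\gamma\rceil\le15G/\sigma^2$. Draw $i_1,\dots,i_d$ independently, each equal to $i\ge1$ with probability $x_i/(d\gamma)$ and to $0$ otherwise. The resulting random block $y\in\mathcal Y_d$ has mean $x$. Expectations are now over $y$ alone.

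Fix $j$ and let $\zeta=(z_j(y)-z_j(x))/\sigma$. Since $\mathbb E\zeta=0$, Jensen's inequality gives $\mathbb E\,e^{2\zeta}\ge1$.

Next, write $3\zeta=\sum_{t=1}^d(Y_t-\mathbb EY_t)$, where $Y_t=3\gamma z_j(\mathbf e_{i_t})/\sigma$. The $Y_t$ are independent and lie in $[0,h]$ for $h=3\sigma/14\le1$. Their means sum to $3z_j(x)/\sigma\le3/\sigma$. From $e^{Y_t}\le1+(1+h)Y_t$ we get $\mathbb E\,e^{Y_t}\le e^{(1+h)\mathbb EY_t}$, and so

$$\mathbb E\,e^{3\zeta}\le\exp\Big(h\sum_t\mathbb EY_t\Big)\le e^{9/14}<2 .$$

Since $u_j(y)=u_j(x)e^\zeta$ and $u_j(x)\le1$,

$$\mathbb E\,\psi(u_j(y))=\kappa\Big(u_j(x)^2\,\mathbb E\,e^{2\zeta}-\frac{u_j(x)^3}{4}\,\mathbb E\,e^{3\zeta}\Big)\ge\frac\kappa2\,u_j(x)^2 .$$

Sum over $j$, and apply (2) to every outcome of $y$. Using $\ln n\le\sigma^{-2}$ and $\ln(m+1)\ge1$, we obtain

$$\sum_ju_j(x)^2\le300\big(2d\ln(m+1)+\ln n\big)\le\frac{9300\,G\ln(m+1)}{\sigma^2}\le\frac{C\Lambda G}{\varepsilon^2}.$$

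This is (1). Finally, $x$ is feasible, so $G\le\alpha$, and each binding resource has $u_j(x)=1$. This bounds the local dimension. ∎

**Proof of Theorem 2.** For the lower bound, take a measure with loss $\rho$ and local dimension at most $k$. Its valid blocks form a bounded polytope, on which the maximum of $g$ lies between $\alpha/\rho$ and $\alpha$. In particular, $\rho\ge1$.

The maximum is attained at a vertex $x$, where at least $m$ of the defining inequalities are tight. At most $k$ of these are dimensions of the measure, and the others have the form $x_i\ge0$. So $x$ has at most $k$ nonzero coordinates, each at most $1$. Thus $\alpha/\rho\le g(x)\le k$.

For the upper bound, put $\tau=C\Lambda\alpha/k$ and $G=\alpha/(5\tau)=k/(5C\Lambda)$. There are three cases.

- If $\tau\le1/4$, apply Theorem 1 with $\varepsilon=\sqrt\tau$. The local dimension is at most $k$, and the loss is at most $1/(1-\varepsilon)\le1+2\sqrt\tau$.
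- If $\tau>1/4$ and $G\ge1$, apply Theorem 1 with $\varepsilon=1/2$ and add the gas limit $G$. By (1), the local dimension is at most $4C\Lambda G+1\le k$. The loss is at most $\max\{2,5\tau\}$.
- If $\tau>1/4$ and $G<1$, use the single gas measure. Its loss is $\alpha<5\tau$.

In each case the loss is at most $1+2\sqrt\tau+5\tau$. ∎

**Proof of Theorem 3.** (a) Consider the linear program that maximizes welfare over allocations with a valid block. The clearing conditions are exactly its optimality conditions, with $p_s$ as the multiplier of dimension $s$. So clearing outcomes exist, and the clearing allocations are the optimal solutions.

At most $k$ dimensions bind, so at most $k$ prices are positive. Dividing an allocation that achieves $\mathrm{OPT}$ by $\rho$ makes its block valid, so the program has value at least $\mathrm{OPT}/\rho$. At an optimal vertex, at most $k$ tight inequalities are dimensions of the measure. Hence all but at most $k$ of the $\theta_t$ equal $0$ or $1$.

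(b) We count dimensions, in the spirit of [MR74]. Fix $\delta>0$. For each set of at most $k$ menu vectors and each set $I$ of $k+1$ operations, consider the vectors $v\in\mathbb R^m$ that agree on $I$ with a linear combination of those menu vectors. They form a proper subspace. Choose $v\in[1,1+\delta]^m$ outside these finitely many subspaces. Then every permitted fee schedule $c$ has $c_i=v_i$ for at most $k$ operations.

For each $i$, let the demand contain the transaction $2\mathbf e_i$ with value $2v_i$. Every feasible block can be assembled from this demand, so $\mathrm{OPT}\ge\alpha$.

Suppose that $c$ supports an allocation with a feasible block. Then $\theta_i\le1/2$, which forces $c_i\ge v_i$ for all $i$. Hence $\theta_i>0$ only if $c_i=v_i$. At most $k$ transactions are served, and each contributes at most $1+\delta$. The welfare loss is therefore at least $\alpha/(k(1+\delta))$. Let $\delta\to0$. ∎

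### A.2 Proofs for Section 4

**Proof of Theorem 4.** Let $D\ge2$. The operations are the $m=q^D$ points of $\mathbb F_q^D$, and the resources are its $n=q(m-1)/(q-1)\ge m$ affine hyperplanes. An operation uses one unit of each hyperplane that contains it, so $g_i=1$.

Let $\bar x$ be the block with all entries $1/m$. Its loads all equal $1/q$, so $\alpha\ge q$. A class of $q$ parallel hyperplanes covers all operations, so $\alpha\le q$.

For a hyperplane $H$, let $x_H$ have entries $q/m$ on $H$ and $0$ elsewhere, and put $d_H=x_H-\bar x$. Two nonparallel hyperplanes share $m/q^2$ points, so their vectors $d_H$ are orthogonal. Within a parallel class, the Gram matrix is $\frac qmI-\frac1mJ$, where $J$ is the all-ones matrix. The whole Gram matrix therefore has norm at most $q/m$, and so $\sum_H(d_H\cdot f)^2\le q/m$ for every unit vector $f$.

Let $\Pi$ be the orthogonal projection onto the span of the $k$ menu vectors. Summing over an orthonormal basis of this span gives $\sum_H\|\Pi d_H\|_2^2\le kq/m$. So some $H$ has

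$$\|\Pi d_H\|_1\le\sqrt m\,\|\Pi d_H\|_2\le\sqrt{kq/n}.$$

Let $y=\bar x+|\Pi d_H|$, with absolute values taken entrywise. All loads of $y$ are at most $\mu=1/q+\sqrt{kq/n}$. Every permitted schedule $c$ is nonnegative and lies in the span, so

$$c\cdot x_H=c\cdot\bar x+c\cdot\Pi d_H\le c\cdot y.$$

Fix $\delta>0$ and consider two transactions: $qx_H$ with value $q(1+\delta)$, and $qy$ with value $q$. At most a $1/q$ fraction of the first fits, so supporting prices must satisfy $c\cdot x_H\ge1+\delta$. They then exclude the second, and the welfare is at most $1+\delta$. However, a $1/(q\mu)$ fraction of the second is feasible and has welfare $1/\mu$. Letting $\delta\to0$ shows that the welfare loss is at least $1/\mu$, which is the stated bound.

The claim about gas measures follows from Theorem 3(a). ∎

Both parts of Theorem 5 use a standard construction [ABI86]. For every $D$ there is a multiset $\Omega_D\subseteq\{\pm1\}^D$ of size $O(D^2)$ whose uniformly random element has unbiased, 4-wise independent coordinates. For $y\in\mathbb R^D$, the variable $\omega\cdot y$ has second moment $\|y\|_2^2$ and fourth moment at most $3\|y\|_2^4$. Hölder's inequality then gives

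$$\mathbb E_{\omega\in\Omega_D}|\omega\cdot y|\ \ge\ \frac{\|y\|_2}{\sqrt3}\ \ge\ \frac{\|y\|_1}{\sqrt{3D}}.\tag{3}$$

In both parts the blockchain consists of $T$ disjoint copies of one gadget. An operation uses only the resources of its own copy, and it uses between $1/2$ and $3/2$ of each of them. Hence $T\le\alpha\le3T$.

**Proof of Theorem 5(a).** Let $D=2\lfloor1/(100\varepsilon^2)\rfloor$, so that $1/(100\varepsilon^2)\le D\le1/(50\varepsilon^2)$. The gadget is as follows.

- The operations are the triples $(\eta,r,d)\in\{\pm1\}^L\times[R]\times[D]$.
- The resources are the triples $(\ell,\chi,\omega)\in[L]\times\{\pm1\}^R\times\Omega_D$.
- The corresponding usage is $1+\frac12\eta_\ell\chi_r\omega_d$.

Thus $m=T2^LRD$ and $n=TL2^R|\Omega_D|$. The assumptions on the parameters give $\log m=\Theta(L)$ and $\log n=\Theta(R)$.

*A family of blocks.* Let $N=TLRD$. For $y=(y_{t\ell rd})\in[-1,1]^N$, let $x(y)$ be the block in which operation $(\eta,r,d)$ of copy $t$ has count

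$$\frac1{RD}\prod_{\ell=1}^L\frac{1+\eta_\ell\,y_{t\ell rd}}2 .$$

Its load on resource $(\ell,\chi,\omega)$ of copy $t$ is

$$1+\frac1{2RD}\sum_{r,d}\chi_r\,\omega_d\,y_{t\ell rd}.$$

This has two consequences.

1. The block $(x(y)+x(-y))/2$ is feasible.
2. If $\|y\|_1\ge N/2$, then some load of $x(y)$ exceeds $1+\varepsilon$.

For the second, pick $(t,\ell)$ with $\sum_{r,d}|y_{t\ell rd}|\ge RD/2$. Choose the best signs $\chi$ for each $\omega$, and average over $\omega$. By (3), some load is at least $1+1/\sqrt{48D}>1+\varepsilon$.

*A sphere of such blocks.* Let $V\subset\mathbb R^N$ consist of the evaluations at $1,\dots,N$ of the real polynomials of degree less than $N/2$. It has dimension $N/2$, and each nonzero $v\in V$ has more than $N/2$ nonzero entries. For $v$ on the unit sphere of $V$, divide $v$ by the $(N/2)$-th largest absolute value of its entries, and truncate each entry to $[-1,1]$. The resulting map $v\mapsto y(v)$ is continuous and odd, and $\|y(v)\|_1\ge N/2$.

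*Counting binding dimensions.* The last step is a standard covering argument of the kind in [Fan52], which we give in full. Take a measure $a_1,\dots,a_M$ with loss at most $1+\varepsilon$ and local dimension $k$. Let $f_s(v)=a_s\cdot x(y(v))$.

By the first consequence, $f_s(v)+f_s(-v)\le2(1+\varepsilon)$. By the second, $x(y(v))/(1+\varepsilon)$ is infeasible and hence invalid, so $\max_sf_s(v)>1+\varepsilon$. Dividing the block by this maximum makes it valid, so at most $k$ indices attain the maximum.

Let $\tau(v)$ be the larger of $1+\varepsilon$ and the $(k+1)$-th largest of the $f_s(v)$, omitting the latter if $M\le k$. Put $\phi_s(v)=\max\{0,f_s(v)-\tau(v)\}$. These functions are continuous. At each $v$, between $1$ and $k$ of them are positive, and none is positive at both $v$ and $-v$. Define

$$\Phi(v)=\sum_{s=1}^M\big(\phi_s(v)-\phi_s(-v)\big)\,(1,s,\dots,s^{2k-1})\in\mathbb R^{2k}.$$

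This sum has between $1$ and $2k$ nonzero coefficients. Any $2k$ or fewer of these Vandermonde vectors are linearly independent, so $\Phi$ never vanishes. It is also continuous and odd on a sphere of dimension $N/2-1$. The Borsuk–Ulam theorem gives $2k\ge N/2$, and hence $k\ge TLR/(400\varepsilon^2)$. ∎

**Proof of Theorem 5(b).** Let $q=2^{8R}$, and fix a bijection $\pi:\mathbb F_q\to\{1,\dots,q\}$. For $\beta=(\beta_0,\beta_1)\in\mathbb F_q^2$ and $j\in\mathbb F_q$, put

$$X_j(\beta)=\ln\frac{q}{\pi(\beta_0+\beta_1j)}\in[0,\ln q].$$

For uniformly random $\beta$, the $X_j$ are pairwise independent, and

$$e^{-u}-1/q\ \le\ \Pr[X_j\ge u]\ \le\ e^{-u}\qquad\text{for all }u\ge0.\tag{4}$$

The resources of the gadget are the pairs $(\ell,j)\in[L]\times\mathbb F_q$, and we call $\ell$ the *group* of the resource. There are three kinds of operations.

| Kind | Indexed by | Usage of $(\ell,j)$ |
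|---|---|---|
| Level | $\eta\in\{\pm1\}^L$ | $1+\eta_\ell/2$ |
| Noise | $\beta\in\mathbb F_q^2$ | $1+X_j(\beta)/(2\ln q)$ |
| Correction | $(\eta,\omega)\in\{\pm1\}^L\times\Omega_q$ | $1+\eta_\ell\omega_j/2$ |

Thus $m=T(2^L+q^2+2^L|\Omega_q|)$ and $n=TLq$, which gives $\log m=\Theta(L)$ and $\log n=\Theta(R)$. In this proof, put $\sigma=2\varepsilon/\ln q$.

*Achievable loads.* Take any $\beta$, any numbers $|\tau_\ell|\le1/6$, and any vectors $h_\ell\in\mathbb R^q$ with $\|h_\ell\|_2\le1/11$. We claim that some block of total count $1$ in the gadget has loads

$$1+\tau_\ell+\sigma X_j(\beta)+h_{\ell j}.\tag{5}$$

By (3), the support function of the convex hull of the vectors $(\eta_\ell\omega_j)_{\ell,j}$ satisfies

$$\max_\omega\sum_\ell|\omega\cdot y_\ell|\ \ge\ \frac1{\sqrt3}\sum_\ell\|y_\ell\|_2 .$$

So this hull contains the product of $L$ Euclidean balls of radius $1/\sqrt3$. Since $1/11<1/(6\sqrt3)$, a total count of $1/3$ on correction operations produces the terms $h_{\ell j}$. A count of $1/3$ on level operations produces the terms $\tau_\ell$. A count of $4\varepsilon$ on the noise operation $\beta$ produces $\sigma X_j(\beta)$. Spreading the remaining count uniformly over the level operations gives (5).

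*The limits.* Fix a direct measure with loss at most $1+\varepsilon$. Spreading a count of $1$ uniformly over the level operations of each copy gives a feasible block. All its loads equal $1$, and its gas is at least $T$. Hence every resource limit lies in $[1-\varepsilon,1]$, and the gas limit, if present, is at least $T/(1+\varepsilon)$.

*One group.* Let

$$\nu=\frac1{1000\sigma^2}=\frac{\ln^2q}{4000\,\varepsilon^2}.$$

From $24\le1/\varepsilon\le2^R$ we get $R\ge5$ and $20\le\nu\le\sqrt q$. Fix a copy and a group $\ell$, with limits $(b_j)_{j\in\mathbb F_q}$. Choose $\tau_\ell$ so that the numbers $u_j=(b_j-1-\tau_\ell)/\sigma$ satisfy $\sum_je^{-u_j}=\nu$.

The $u_j$ differ from one another by at most $\varepsilon/\sigma=\frac12\ln q$, so each is within $\frac12\ln q$ of $\ln(q/\nu)$. Therefore $0\le u_j\le\frac32\ln q$. It follows that $-4\varepsilon\le\tau_\ell\le0$, and so $|\tau_\ell|\le1/6$.

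Now draw $\beta$ uniformly and set $h_{\ell j}=-\sigma\max\{0,X_j-u_j\}$. The load (5) is then at most $b_j$, with equality whenever $X_j\ge u_j$. Let $K$ be the number of such $j$, and call the group *good* if $\|h_\ell\|_2\le1/11$ and $K\ge\nu/2$.

By (4), $\mathbb E\|h_\ell\|_2^2\le2\sigma^2\nu=1/500$. Markov's inequality gives $\Pr[\|h_\ell\|_2>1/11]\le121/500<1/4$. Also by (4), the mean of $K$ lies in $[\nu-1,\nu]$, and by pairwise independence its variance is at most $\nu$. Chebyshev's inequality gives

$$\Pr[K<\nu/2]\le\frac{\nu}{(\nu/2-1)^2}<\frac14 .$$

So each group is good with probability at least $1/2$.

*The block.* In a given copy, fix a $\beta$ for which at least $L/2$ groups are good. In the other groups use $h_\ell=0$ and $\tau_\ell=-3\varepsilon$ instead, so that their loads are at most $1-\varepsilon$. By (5), some block of total count $1$ respects all the limits of this copy and makes at least $L\nu/4$ of them bind.

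Do this in $\lfloor T/2\rfloor$ copies and leave the others empty. The total gas is at most $3T/4<T/(1+\varepsilon)$, so the block is valid. The number of binding limits is at least

$$\lfloor T/2\rfloor\cdot\frac{L\nu}4=\Omega\Big(\frac{TLR^2}{\varepsilon^2}\Big).\qquad∎$$

### A.3 Proof for Section 5

**Proof of Corollary 6.** Call $b_j-z_j(x)$ the *slack* of resource $j$ in block $x$. It is nonnegative in every valid block.

Suppose that $e_j^{(t)}>0$, and let $\ell\le t$ be the number of blocks since this counter was last zero. The total slack of $j$ over the last $\ell$ blocks is less than $\sigma\ell$. Let $\ell'$ be the largest power of two that is at most $\ell$. Since slacks are nonnegative and $\ell'>\ell/2$, the average of the last $\ell'$ blocks has slack less than $2\sigma$ in resource $j$.

This average is itself a valid block, and resource $j$ contributes at least $e^{-4}$ to its sum in (1). So each value of $\ell'$ accounts for at most $e^4C\Lambda\alpha/\varepsilon^2$ resources. There are at most $1+\log_2t$ possible values of $\ell'$. ∎
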